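# The Stopping Threshold of Collaborative $l_0$ Unmixing: From One Iteration to Undecidability

Claude

*Autonomous unpublished manuscript*

***Abstract*—CSUnL0 is an alternating direction method of multipliers (ADMM) that unmixes hyperspectral data with a row-hard-threshold step. This paper determines how far its convergence theorem can be improved. We assume fixed parameters, a penalty $\mu\ge2$, a least squares start, exact arithmetic and, as that theorem does, non-negative iterates. Let $m$ be the library size, $a$ the threshold and $\tau$ the residual tolerance. Firstly, the theorem's bound on the regularization parameter can be multiplied by 4, but for rational $\mu$ not by more than $4(1+\sqrt2/\mu)^2$. Secondly, on data that the library fits exactly, $\sqrt{ma}$ is the critical tolerance. Above it, the algorithm stops after one iteration. Below it, stopping is undecidable: for every rational $\mu\ge2$, rational $\sqrt a$ and $0<c<1$, there is one fixed positive library for which no algorithm can decide, given a noise-free rational pixel, whether CSUnL0 stops at $\tau=c\sqrt{ma}$. This holds even for runs that start at the unique global minimizer.**

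***Index Terms*—Collaborative sparse unmixing, $l_0$ norm, ADMM, stopping criterion, undecidability.**

## I. Introduction

Collaborative sparse unmixing explains a hyperspectral image by a few spectra from a known library. The convex method CLSUnSAL [2] does this with an $l_{2,1}$ penalty. Shi, Shi, Zhou and Xu [1] proposed CSUnL0, which keeps the same splitting and counts the non-zero rows directly. They proved that, for non-negative iterates, the augmented Lagrangian decreases until the stopping test is met, provided the regularization parameter is small relative to the tolerance. From this they argued that an acceptable solution is found in polynomial time. Since that parameter also controls sparsity, one would like to weaken the condition or remove it.

Three lines of earlier work bear on this question. The first proves convergence of nonconvex ADMM for large penalties, under smoothness and range conditions [3]–[5] or for Lipschitz regularizers [6]. These results do not cover the splitting in [1], whose second block contains a discontinuous term.

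The second line constructs cycles. Examples are known for two-block ADMM [3], [6], for three-block ADMM [8] and, closest to our setting, for Douglas–Rachford splitting with a sparsity constraint [7]. These periodic orbits neither locate a critical tolerance nor show that a run is hard to predict.

The third line proves that certain minimizers or error bounds are not computable when data are accessed through approximations [9], [10]. In our setting the data are exact rationals and the minimizer is known.

This paper makes two contributions, under the assumptions of Note 1 below:

1. We enlarge the admissible range of the regularization parameter in [1, Theorem 1] by a factor of 4, and show that this factor is optimal as $\mu\to\infty$.

2. For exactly fitted data, we find the tolerance at which the behavior changes. Above it, every run has length one. At any fixed fraction of it, and for rational parameters, a single library makes CSUnL0 simulate a program with an undecidable halting problem. No computable condition on the pixel then characterizes termination.

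Our construction borrows several ideas. The simulated programs are Conway's [11]. Storing numbers in the intervals between threshold events follows Maass [12], and computing with clocks of different rates follows Alur *et al.* [13]. Orponen [14] used a clock to make a symmetric threshold network run a directed computation. Our work is to obtain these effects from a Gram matrix and the prescribed updates of CSUnL0.

Section II recalls the algorithm, and Section III states the results. Section IV builds the library and discusses its scope, and Section V concludes. The proofs are in the Appendix.

## II. The CSUnL0 Model and Iteration

For a library $A\in\mathbb R^{L\times m}$ and an image $Y\in\mathbb R^{L\times K}$, the model is

$$\min_{X\ge0}\ \tfrac12\|Y-AX\|_F^2+\lambda\|X\|_{2,0},\tag{1}$$

where $\|X\|_{2,0}$ counts the non-zero rows. Put $G=A^TA$ and $a=2\lambda/\mu>0$. The map $\mathcal{RH}_a$ replaces each row of squared norm at most $a$ by zero. The iteration is

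$$\begin{aligned}
X^{k+1}&=(G+\nu I)^{-1}\big[A^T(V_1^k+D_1^k)+V_2^k+D_2^k+(\nu-1)(V_3^k+D_3^k)\big],\\
V_1^{k+1}&=\big[Y+\mu(AX^{k+1}-D_1^k)\big]/(1+\mu),\\
V_2^{k+1}&=\mathcal{RH}_a(X^{k+1}-D_2^k),\qquad V_3^{k+1}=\max(X^{k+1}-D_3^k,0),\\
D_1^{k+1}&=D_1^k-AX^{k+1}+V_1^{k+1},\qquad D_i^{k+1}=D_i^k-X^{k+1}+V_i^{k+1}\quad(i=2,3).
\end{aligned}\tag{2}$$

The choice $\nu=2$ gives Algorithm 2 of [1], and $\nu=1$ gives the reduced iteration analyzed in its Theorem 1. We treat both. The algorithm *stops* at the first $k\ge1$ with

$$r_k:=\|V_1^k-AX^k\|_F+\|V_2^k-X^k\|_F+(\nu-1)\|V_3^k-X^k\|_F<\tau .$$

In the normalization of [1], $\tau=\sqrt{(\nu m+L)K}\,\epsilon$. Let $\mathcal L_k$ be the value at step $k$ of

$$\begin{aligned}\mathcal L={}&\tfrac12\|Y-V_1\|_F^2+\lambda\|V_2\|_{2,0}+\tfrac\mu2\big(\|AX-V_1-D_1\|_F^2-\|D_1\|_F^2\big)\\&+\tfrac\mu2\big(\|X-V_2-D_2\|_F^2-\|D_2\|_F^2\big).\end{aligned}$$

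Theorem 1 of [1] assumes $\nu=1$, $\mu\ge2$ and non-negative iterates. It states that $\mathcal L_k$ is bounded below and decreases before stopping if

$$\lambda\le\frac{\mu\tau^2}{m(4/\mu+2\sqrt2)^2},\qquad\text{equivalently}\qquad \tau\ge2\Big(1+\frac{\sqrt2}{\mu}\Big)\sqrt{ma}.\tag{3}$$

## III. The Stopping Threshold of CSUnL0

**Note 1.** *The parameters $a$ and $\mu\ge2$ are fixed during a run, arithmetic is exact, and there is no iteration cap. We take the least squares start of [1] to mean*

$$GX^0=A^TY,\quad V_1^0=AX^0,\quad V_2^0=V_3^0=X^0,\quad D_i^0=0 .$$

*As in [1], the iterates $X^k$ are assumed non-negative. For our examples this will be proved.*

### A. The iteration as a linear filter

Let $T^k=-D_2^k$, which is the part discarded by the threshold. Define

$$f(q)=\frac{q(2-q)(1+\mu-q)}{1+\mu-\mu q},\qquad \zeta(q)=\frac{\nu(1-q)(1+\mu-q)}{1+\mu-\mu q}.$$

**Lemma 1.** *Under Note 1, the following hold for $k\ge1$.*

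*(a) Each row of $T^k$ equals the corresponding row of $X^k+T^{k-1}$ if that row has squared norm at most $a$, and is zero otherwise. Both $\|T^k\|_F$ and $\|T^k-T^{k-1}\|_F$ are at most $\sqrt{ma}$.*

*(b) We have $(1+\mu)D_1^k=D_1^{k-1}+Y-AX^k$, $\;V_1^k=Y-\mu D_1^k$ and $r_k=\|D_1^k-D_1^{k-1}\|_F+\|T^k-T^{k-1}\|_F$.*

*(c) As formal power series,*

$$\sum_k(X^k-X^0)q^k=-f(q)\,(G+\zeta(q)I)^{-1}\sum_kT^kq^k .$$

*The resulting formula for $X^k$ needs non-negativity only before step $k$.*

*Proof.* See Appendix A. □

### B. Tolerances above the threshold

**Theorem 1.** *Assume Note 1 and let $\nu\in\{1,2\}$.*

1. *If $Y=AX^0$ and $\tau>\sqrt{ma}$, the algorithm stops at $k=1$ with $X^1=X^0$.*
2. *For any $Y$, suppose $\tau\ge(1+\sqrt2/\mu)\sqrt{ma}$. Then for every $k\ge1$ we have $\mathcal L_k\ge-m\lambda$, and $r_{k+1}\ge\tau$ implies*
$$\mathcal L_k-\mathcal L_{k+1}\ge\Delta:=\tfrac{\mu^3}{2}(\tau-\sqrt{ma})^2-\mu ma\ge0 .$$
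*If $\Delta>0$, the algorithm stops within $2+(\mathcal L_1+m\lambda)/\Delta$ steps.*

*Proof.* See Appendix B. □

Part 2 allows $\lambda$ to be exactly four times as large as in (3). Its proof refines the descent argument of [1] by using non-negativity to bound the change in $D_2$.

### C. Tolerances below the threshold

We use the following form of Conway's theorem.

**Lemma 2 ([11]).** *There are an integer $p\ge2$, a set $J\subset\mathbb Z_p$ and positive rationals $\gamma_j$ $(j\in J)$ with the following properties. The number $\gamma_jN$ is an integer whenever $N\equiv j\pmod p$. Starting from $N_0=N\ge1$, put $N_{i+1}=\gamma_jN_i$ as long as $j=N_i\bmod p$ lies in $J$. The set $\mathcal H$ of those $N$ for which a residue outside $J$ is reached is undecidable.*

This is the halting problem of a universal FRACTRAN program, with $p$ the product of its denominators.

**Theorem 2.** *Fix $\nu\in\{1,2\}$, a rational $\mu\ge2$, a threshold $a$ with $\sqrt a$ rational, and $0<\delta\le1/3$. There are a rational library $A$ with entries in $(0,1]$ and full column rank, rational vectors $x_*,x'$, and a rational $\varrho\in(0,1)$ with the following properties. For $N\ge1$, put $x_N=x_*-\varrho^Nx'$, and run (2) from the least squares start on the single pixel $Y=Ax_N$.*

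1. *All iterates $X^k$ are positive, and $X^0=x_N$ is the unique global minimizer of (1).*
2. *If $N\in\mathcal H$, then $r_k<\delta\sqrt{ma}$ for some $k\ge1$.*
3. *If $N\notin\mathcal H$, then $r_k>(1-\delta)\sqrt{ma}$ for all $k\ge1$, and $\mathcal L_{k+1}>\mathcal L_k$ for all even $k\ge2$.*

*Hence, whenever $\delta\le\tau/\sqrt{ma}\le1-\delta$, it is undecidable whether CSUnL0 with this library stops on a given rational pixel.*

*Proof.* The construction is in Section IV, and the proof is completed in Appendix E. □

Since $\delta$ is arbitrary, both descent and termination can fail whenever $\lambda>\mu\tau^2/(2m)$. This value is $4(1+\sqrt2/\mu)^2$ times the bound in (3). Moreover, no computable function of the pixel's bit length bounds the length of the runs that do stop, since such a bound would decide $\mathcal H$.

## IV. Worst-Case Library and Discussion

By scaling $Y$, we may assume $a=1$. As there is one pixel, we write $x^k,t^k$ for $X^k,T^k$, with $t^k=0$ for $k\le0$. The *level* of row $i$ is $x_i^0$.

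By Lemma 1, discarding a row sends a decaying signal to the other rows through $G$. We use large eigenvalues of $G$ to run a finite circuit, and a few other eigenvalues to measure time. The numbers $N_i$ will be the lengths of successive stages of the run.

Put $\beta=\mu/(1+\mu)$ and fix $\sigma\in(\beta,1)$. The Taylor coefficients of $f$ are

$$f_1=2,\qquad f_2=\frac{\mu-3}{\mu+1}\ge-\frac13,\qquad f_k=\Big(\frac{\mu-1}{\mu+1}\Big)^2\beta^{k-3}\quad(k\ge3).\tag{4}$$

Thus $\sum f_k=\mu$ and $\sum|f_k|\le\mu+1$. We write $(f*t)^k=\sum_{j\ge1}f_jt^{k-j}$, and likewise for other series.

The number of rows is fixed first. We then choose a large even integer $n$, and finally a small $h>0$ with $\sqrt h$ rational. The symbols $O$ and $o$ refer to $n\to\infty$, while constants in $O_n$ may depend on $n$. We take $h$ small enough that every $O_n(\sqrt h)$ error below is at most $\beta^{3n}$. **All estimates are uniform in the time $k$ and the input $N$.**

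### A. Clocks

There are three *clock rows*, indexed by $d\in\{2,n,2n\}$, with levels $c_d=1/(d-\frac12)$. Their discarded values will be close to $c_d\,(k\bmod d)$.

Time is divided into *cycles* of $2n$ steps, with four *slots*

$$(\varphi_1,\varphi_2,\varphi_3,\varphi_4)=(n-1,\ n,\ 2n-1,\ 2n).$$

Define the following combinations of the clock signals:

$$\begin{aligned}\psi_4(k)&=k\bmod 2n,&\psi_3(k)&=\psi_4(k)-\mu\,(k\bmod2),\\ \psi_2(k)&=2(k\bmod n)-(k\bmod2n),&\psi_1(k)&=\psi_2(k)-\mu\,(k\bmod 2).\end{aligned}$$

Their filtered versions are

$$\Psi_\ell(k)=\sum_{j\ge1}f_j\psi_\ell(k-j),\qquad \Gamma_\ell(k)=\sum_{j=1}^kf_j\psi_\ell(k-j)-\Psi_\ell(\varphi_\ell).$$

**Lemma 3.** *For large even $n$ and all $k\ge1$:*

*(a) $\Gamma_\ell(k)\le-1/2$ if $k\not\equiv\varphi_\ell\pmod{2n}$;*

*(b) $\Gamma_\ell(k)=O(n\beta^k)$ if $k\equiv\varphi_\ell\pmod{2n}$;*

*(c) $\Gamma_1(n-1)\ge f_{n-1}$.*

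*Proof.* See Appendix C. □

### B. The circuit

Let $\mathcal S=\{0,1\}\times J$. A *type* is either a pair $(b,j)\in\mathcal S$, which has parity $b$, or the symbol $\star$, which has parity 0.

Table I lists the *logic rows*, where $s$ ranges over the types and $j$ over $\mathbb Z_p$ unless stated otherwise. A row *fires* at time $k$ if $t_i^k\ne0$. In the input column, each name stands for 1 if that row fired in the preceding slot, and for 0 otherwise.

**TABLE I. Logic rows**

| Layer | Row | Input |
|---|---|---|
| 1 | $P^1_{s,j}$ | $P^4_{s,j-1}$, plus $E_s$ if $j=1$ |
| 2 | $P^2_{s,j}$ | $P^1_{s,j}-B^1$ |
| 2 | comparator $C_{s,j}$ | $P^1_{s,j}-B^1$ |
| 3 | $P^3_{s,j}$ | $P^2_{s,j}-C_{s,j}$ |
| 3 | $R_{s,j}$ | $C_{s,j}$ |
| 4 | $P^4_{s,j}$ | $P^3_{s,j}$ |
| 4 | entry $E_{(b,j)}$, $(b,j)\in\mathcal S$ | sum of $R_{s,j}$ over $s$ of parity $1-b$ |
| 4 | halting row $Z$ | sum of $R_{s,j}$ over all $s$ and $j\notin J$ |
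| 1, 2, 3, 4 | $B^1$, $B^2$, $B^3$, entry $E_\star$ | $0$, $B^1$, $B^2$, $B^3$, respectively |

We add $m_b$ *bulk rows*, which will carry most of the residual. Clock, logic and bulk rows are called *visible*. There are also *hidden* rows: one ground row, and two rows for each *mode* $s\in\mathcal S\cup\{0\}$. Let $m_0$ be the number of non-bulk rows. Choose $m_b$ so that $m=m_0+m_b$ satisfies $m_0<\delta^2m$.

Define a symmetric matrix $H$ on the visible rows as follows, with all unspecified entries zero.

- For distinct logic rows, $H_{ii'}=H_{i'i}$ is the coefficient of $i'$ in the input of $i$, whenever $i'$ occurs there.
- Each logic diagonal entry is $\Lambda$, defined as 2 plus the largest absolute row sum of the entries just described.
- Put $\Lambda'=8(\mu+1)\Lambda$. For a logic row $i$ of layer $\ell$, take the clock entries $H_{id}=O(n)$ for which $\sum_dH_{id}c_d(k\bmod d)=\Lambda'\psi_\ell(k)$. Each clock diagonal entry is $n^3$.
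- For a bulk row $i$, put $H_{ii}=1/n$ and $H_{iZ}=-(\mu+1)/n$.

The logic block is at least $2I$ by diagonal dominance. Eliminating the clock and bulk rows changes it by $O(1/n)$. Hence $H$ is positive definite for large $n$, and $\|H\|=O(n^3)$.

### C. The library

*Decay rates.* Choose an integer $\alpha_0\ge1$ such that $\alpha_s=\alpha_0\gamma_j/(1+\gamma_j)$ is an integer for every $s=(b,j)\in\mathcal S$. Choose a rational $\rho\in(0,1)$ with $\rho^{3\alpha_0}>\sigma$. For each mode put

$$\rho_s=\rho^{\alpha_s},\qquad g_s=-\zeta(1/\rho_s),\qquad F^s=f/(g_s+\zeta).$$

These do not depend on $n$ or $h$. The rational number $g_s$ is positive, because $1<1/\rho_s<1/\beta\le3/2$.

The function $F^s$ has numerator $q(2-q)(1+\mu-q)$ and denominator $g_s(1+\mu-\mu q)+\nu(1-q)(1+\mu-q)$. This convex quadratic vanishes at $1/\rho_s$ and is negative at $1+\mu$, so its other root exceeds $1+\mu$. The numerator is positive at $1/\rho_s$. Partial fractions therefore give the coefficients

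$$F^s_k=\kappa_s\rho_s^k+O\big((1+\mu)^{-k}\big),\qquad\kappa_s>0.\tag{5}$$

*Eigenvectors.* Let $u_0$ equal $+1$ on the entries, $-1$ on the comparators, and 0 elsewhere. For $s\in\mathcal S$, let $u_s$ be the indicator of the comparators of type $s$ together with the entries of parity opposite to $s$.

Let $e$ be the unit vector of the ground row, and let $o_s$ be the difference of the unit vectors of the two hidden rows of mode $s$. Order the modes and set

$$w_s=\sqrt h\,\rho_s^n\big(u_s-(\mathbf 1^Tu_s)e\big)+o_s+\sum_{s'<s}\omega_{s's}\,o_{s'}.$$

For $s'<s$, the condition $w_{s'}^Tw_s=0$ has the form

$$2\omega_{s's}+2\sum_{s''<s'}\omega_{s''s'}\omega_{s''s}=\text{a given rational of size }O(h).$$

These conditions recursively determine rationals $\omega_{s's}=O(h)$. The $w_s$ are then orthogonal to each other and to $\mathbf 1$, with $\|w_s\|^2=2+O(h)$. Put $\Pi_s=w_sw_s^T/\|w_s\|^2$ and $\Pi=\sum_s\Pi_s$.

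*Gram matrix.* Extend $H$ by an identity block on the hidden rows other than the ground row. Then fill the ground row and column so that all row sums vanish. The resulting $\tilde H$ is positive semidefinite, and its kernel is spanned by $\mathbf 1$. For $0<h'\le h^2$, define

$$\Theta=h(I-\Pi)\tilde H(I-\Pi)+\frac{h'}m\mathbf 1\mathbf 1^T,\qquad G^{-1}=\Theta+\sum_sg_s^{-1}\Pi_s .$$

The last sum is positive definite. Indeed, a null vector would be annihilated by $\Pi$, by $\mathbf 1^T$ and by $\tilde H$, and so would be zero.

Since $\mathbf 1$ is an eigenvector, $G=G_0+\mathbf 1\mathbf 1^T/(mh')$, where $G_0$ is rational, positive semidefinite and independent of $h'$. An $LDL^T$ factorization and the four-square theorem give a rational $A_0$ with $A_0^TA_0=G_0$.

Stack $A_0,A_0,-A_0,-A_0$, divide by 2, and add a large rational $b_0$ to every entry. The result is positive. If it has $L_0$ rows, its Gram matrix is $G_0+b_0^2L_0\mathbf 1\mathbf 1^T$. This is $G$ with $h'=1/(mb_0^2L_0)$, which is at most $h^2$ for large $b_0$. Finally, stack $l^2$ copies and divide by a large integer $l$. This preserves $G$, brings the entries into $(0,1]$, and defines $A$.

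For this library, Lemma 1(c) becomes

$$x^k=x^0-(\Phi*t)^k-\sum_s\Pi_s(F^s*t)^k,\qquad \Phi=f\,\Theta(I+\zeta\Theta)^{-1}.\tag{6}$$

We measure matrix series by the submultiplicative norm $\sum_k\|\Phi_k\|_\infty\sigma^{-k}$, in which $f$ and $\zeta$ are bounded. A Neumann series gives $\Phi=f\Theta+O_n(h^2)$. The visible columns of $\Pi$ are $O(\sqrt h)$. So the visible block of $\Phi$, whose norm we denote by $\phi$, satisfies

$$\Phi_{\rm vis}=hfH+O_n(h^{3/2}),\qquad \phi=O(hn^3),\qquad 2n\sigma^{-2n}\phi\le\tfrac12\tag{7}$$

for small $h$.

### D. The pixels

It remains to choose the levels. Hidden rows get a common integer level $\chi\ge2$ with $\chi^2>\mu m\max_i(G^{-1})_{ii}$. Bulk rows get the level $1-h/n$. A logic row of layer $\ell$ gets

$$x_i^0=1+h\big(\Lambda'\Psi_\ell(\varphi_\ell)+\vartheta_i\big).\tag{8}$$

Here $\vartheta_i=f_{n-1}/2$ in layers 1 and 3, and $\vartheta_i=1$ for the non-comparators in layers 2 and 4.

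The comparators are tuned to a reference trajectory in which one stage lasts forever. For a type $s$, let $\mathcal D_s$ consist of the following row–time pairs, with times in $\mathbb Z$:

- clock $d$ at the times not divisible by $d$;
- each bulk row at odd times;
- $P^\ell_{s,M\bmod p}$ at time $2n(M-1)+\varphi_\ell$, for all $M\in\mathbb Z$ and all $\ell$.

Define $\bar t$, which depends on $s$, by

$$\bar t_i^{\,k}=x_i^0-(\Phi*\bar t)_i^k+\bar t_i^{\,k-1}\ \text{ on }\mathcal D_s,\qquad \bar t_i^{\,k}=0\ \text{ elsewhere}.\tag{9}$$

No comparator level occurs in (9). Unrolling its last term gives a sum of fewer than $2n$ terms, so by (7) it defines a contraction on bounded sequences. The unique bounded solution has period $2np$. It is rational, since periodic convolution with $\Phi$ amounts to evaluating a rational function with rational coefficients at a cyclic shift. On $\mathcal D_s$, it equals $c_d(k\bmod d)+O_n(h)$ for the clocks and $1+O_n(h)$ for the other rows.

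For $i=C_{s,j}$, set

$$x_i^0=1+(\Phi*\bar t)_i^{(2j-1)n}-\begin{cases}h\rho_0^{2nN},&s=\star,\\0,&s\ne\star.\end{cases}\tag{10}$$

By (7), the clocks contribute $h(\Lambda'\Psi_2(\varphi_2)+o(1))$ to the convolution. The row $P^1_{s,j}$, one step earlier, contributes $h(2+o(1))$, and the remainder is $h\cdot o(1)$. So (8) also holds for the comparators, with $\vartheta_i=2+o(1)$.

These levels form $x_N$. The input enters only through (10), so $x_N=x_*-\varrho^Nx'$ with $\varrho=\rho_0^{2n}$.

**Lemma 4.** *For the pixel $Ax_N$, all iterates are positive, and $t^k\in[0,1]^m$ vanishes on the hidden rows. The row $Z$ fires if and only if $N\in\mathcal H$, and its first firing time $k_Z$ is even. For $1\le k\le k_Z$, or for all $k\ge1$ if $Z$ never fires, every bulk row has $t_i^k=1+O_n(h)$ at odd $k$ and $t_i^k=0$ at even $k$. If $Z$ fires, every bulk row also has $t_i^{k_Z+1}=0$.*

*Proof.* See Appendix D. □

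### E. Discussion

A library of full row rank fits every image exactly. For such a library, Theorem 1 shows that every run satisfying Note 1 and condition (3) has length one.

The obstruction in Theorem 2 is separate from the NP-hardness of $l_0$ minimization, because least squares solves our instances. The computation takes place in the support of $V_2^k$. The theorem extends to any $K$ by replacing the pixel $y$ with $yz^T$, for a non-negative rational unit vector $z$.

The result has limits. The library depends on $\mu$, $\nu$ and $\delta$, and the abundances are dense. Exact arithmetic is essential. We do not analyze the schedules in [1] that increase $a$ and $\mu$ during a run, and we make no claim about typical images. For data that are not fitted exactly, termination for $1\le\tau/\sqrt{ma}\le1+\sqrt2/\mu$ is left open.

## V. Conclusion

Under Note 1, the bound on $\lambda$ in the convergence theorem of CSUnL0 can be enlarged fourfold, and asymptotically in $\mu$ no further. On exactly fitted data, a tolerance above $\sqrt{ma}$ ends the run at once. At any fixed fraction of that value, with rational $\mu$ and $\sqrt a$, one library makes termination undecidable. A termination guarantee for smaller tolerances must therefore restrict the data, adapt the parameters to them, or change the iteration.

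## APPENDIX

### A. Proof of Lemma 1

The updates give $T^k=X^k+T^{k-1}-\mathcal{RH}_a(X^k+T^{k-1})$. This is the rule in (a), and it bounds each row of $T^k$ by $\sqrt a$ in norm. By induction, $T^k\ge0$.

If a row of $T^k$ is zero, its change is minus the previous row. Otherwise its change is the row of $X^k$, which lies entrywise between zero and the row of $T^k$. In both cases the change has norm at most $\sqrt a$. This proves (a).

The first two identities in (b) follow by substituting the $V_1$ update into the $D_1$ update. Non-negativity gives $V_3^k=X^k$ and $D_3^k=0$ by induction. The multiplier updates then give the formula for $r_k$.

For (c), put $\xi^k=X^k-X^0$, $\eta^k=A^TD_1^k$ and $T^{-1}=0$. For $k\ge0$,

$$A^T(V_1^k+D_1^k)=GX^0-(\mu-1)\eta^k,\qquad V_2^k+D_2^k=X^k+T^{k-1}-2T^k .$$

In generating functions, the $X$ and $D_1$ updates therefore read

$$(G+\nu(1-q)I)\xi+(\mu-1)q\eta=-q(2-q)T,\qquad(1+\mu-q)\eta=-G\xi .$$

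Eliminating $\eta$ gives $(G+\zeta I)\xi=-fT$. The coefficient of $q^k$ uses $V_3$ and $D_3$ only before step $k$. □

### B. Proof of Theorem 1

Lemma 1(c) gives $X^1=X^0$. If $Y=AX^0$, then $D_1^1=0$ and $r_1=\|T^1\|_F\le\sqrt{ma}$. This proves part 1.

For part 2, let $k\ge1$ and $d_i=\|D_i^{k+1}-D_i^k\|_F$. The updates affect $\mathcal L$ as follows.

- The $X$ update minimizes $\mathcal L+\frac{(\nu-1)\mu}2\|X-X^k\|_F^2$, and the $V_2$ update minimizes $\mathcal L$. Neither increases $\mathcal L$.
- The $V_1$ update lowers $\mathcal L$ by $\frac{1+\mu}2\|V_1^{k+1}-V_1^k\|_F^2=\frac{(1+\mu)\mu^2}2d_1^2$.
- The multiplier updates raise $\mathcal L$ by $\mu(d_1^2+d_2^2)$.

Since $\mu\ge2$ and $d_2\le\sqrt{ma}$,

$$\mathcal L_k-\mathcal L_{k+1}\ge\tfrac{\mu^3}2d_1^2-\mu ma .$$

If $r_{k+1}\ge\tau$, then $d_1\ge\tau-\sqrt{ma}$, so the decrease is at least $\Delta$. Also,

$$\mathcal L_k\ge\tfrac{\mu^2-\mu}2\|D_1^k\|_F^2-\tfrac\mu2\|T^k\|_F^2\ge-m\lambda .$$

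Summing the decreases gives the iteration bound. □

### C. Proof of Lemma 3

Write $W=\Psi_4$. For $1\le k\le2n$,

$$W(k)-W(k-1)=\mu-2n\sum_{i\ge0}f_{k+2ni}.$$

By (4), these increments increase for $3\le k\le2n$, so $W$ is convex on $\{2,\dots,2n\}$. The last two increments are below $\mu$ and tend to $\mu$. Since $f_1=2$ and $f_1+f_2\ge5/3$, we also have $W(1),W(2)\le W(0)-n$ for large $n$. Periodicity and convexity now give

$$1\le W(0)-W(-1)\le\mu,\qquad W(k)\le W(-1)-1\quad(k\not\equiv0,-1\bmod 2n).$$

The sum $\sum_jf_j((k-j)\bmod2)$ is larger at even $k$ than at odd $k$, by

$$-f(-1)=\frac{3(\mu+2)}{2\mu+1}>\frac32.$$

Hence $\Psi_3(0)-\Psi_3(-1)\le\mu-\frac32\mu\le-1$. Moreover, $\Psi_\ell(k)=\Psi_{\ell+2}(k+n)-\mu n$ for $\ell=1,2$. For every $\ell$, it follows that $\Psi_\ell(k)\le\Psi_\ell(\varphi_\ell)-1$ when $k\not\equiv\varphi_\ell$.

Now

$$\Gamma_\ell(k)=\Psi_\ell(k)-\Psi_\ell(\varphi_\ell)-\sum_{i\ge1}f_{k+i}\psi_\ell(-i),$$

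and the last sum is $O(n\beta^k)$. This proves (b), and also (a) for $k\ge n/2$.

For $k<n/2$, the finite sum defining $\Gamma_\ell(k)$ is at most $(\mu+1)(n/2+\mu)$. Since $W(0)=2\mu n-O(1)$, we have $\Psi_\ell(\varphi_\ell)\ge\mu n-O(1)$. As $(\mu+1)/2<\mu$, (a) follows.

For (c), note that $-\psi_1(-i)=i+\mu(i\bmod2)>0$ for $1\le i\le n$. Of these terms, keep only $i=1$. This gives

$$\Gamma_1(n-1)\ge(1+\mu)f_n-O(n\beta^{2n})=\mu f_{n-1}-O(n\beta^{2n})\ge f_{n-1}.\qquad\square$$

### D. Proof of Lemma 4

**Step 1: Positivity and clocks.** Suppose that all earlier vectors $t$ lie in $[0,1]^m$ and vanish on the hidden rows. By (6), $x^k-x^0$ is $O_n(h)$ on the visible rows and $O_n(\sqrt h)$ on the hidden rows. So $x^k>0$, and its hidden entries exceed 1. Lemma 1(a) continues the induction.

Since $(d-1)c_d=1-c_d/2$ and $dc_d=1+c_d/2$, clock $d$ has $t^k=0$ exactly when $d$ divides $k$. In general it has $t^k=c_d(k\bmod d)+O_n(h)$.

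A logic or bulk row has $x_i^k=1+O_n(h)$. It therefore cannot fire at two consecutive times, and $t_i^k=1+O_n(h)$ when it fires. If it did not fire at time $k-1$, it fires at time $k$ exactly when

$$U_i^k:=(1-x_i^k)/h\ge0.$$

For $k\ge1$, let $\hat t^{\,k}$ equal $c_d(k\bmod d)$ on the clocks and the firing indicator on the other visible rows. Put $\hat t^{\,k}=0$ for $k\le0$. By (6) and (7),

$$U_i^k=\frac{1-x_i^0}h+\big(H(f*\hat t)^k\big)_i+S_i^k+O_n(\sqrt h),\tag{11}$$

where the exact contribution of the modes is

$$S_i^k=\sum_s\frac{\rho_s^{2n}\,(u_s)_i}{\|w_s\|^2}\sum_{k'<k}F^s_{k-k'}\,u_s^Tt^{k'} .\tag{12}$$

By (5), $S_i^k=o(1)$. It is zero unless $i$ is an entry or a comparator.

**Step 2: Bulk rows.** For a bulk row, (11) reads

$$nU_i^k=1+(f*\hat t_i)^k-(\mu+1)(f*\hat t_Z)^k+o(1).$$

By (4), $-1/3\le(f*\hat t_i)^k\le\mu+1$. So $U_i^k>0$ up to and including the first firing time of $Z$, and until then the row fires exactly at odd times. One step after $Z$ first fires, $(f*\hat t_Z)^k=2$. Then $nU_i^k\le-\mu+o(1)$, and the row does not fire.

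**Step 3: Logic rows.** For a row $i$ of layer $\ell$, (8) and (11) give

$$U_i^k=\Lambda'\Gamma_\ell(k)-\vartheta_i+\sum_{i'\ \rm logic}H_{ii'}(f*\hat t_{i'})^k+\text{error}.$$

The error is $O(\beta^{3n})$ in layers 1 and 3. In layers 2 and 4 it also contains the mode and bulk terms, and is $o(1)$.

The sum is at most $2\Lambda(\mu+1)$. Outside slot $\varphi_\ell$, Lemma 3(a) bounds the first term by $-4\Lambda(\mu+1)$. Thus logic rows fire only in their own slots. In particular, $Z$ can fire only at even times.

At time $n-1$, no logic row has fired before. By Lemma 3(c), every row of layer 1 then fires.

Consider any later slot, and let $z\in\mathbb Z$ be the input of row $i$ from Table I. In layers 1 and 3, the preceding slot is $n-1$ steps old, and every other firing that enters the sum is at least $2n-1$ steps old. In layers 2 and 4, the corresponding ages are 1 and at least $n+1$. With Lemma 3(b),

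$$U_i^k=\begin{cases}f_{n-1}(z-\frac12)+O(n\beta^{2n}),&\ell=1,3,\\ 2z-\vartheta_i+o(1),&\ell=2,4.\end{cases}$$

Since $f_{n-1}$ has order $\beta^n$, a non-comparator fires exactly when $z\ge1$. A comparator does not fire when $z\le0$.

We can now follow Table I. In the first cycle, $B^1$ cancels every input to layer 2 except that of $B^2$. So the only further logic rows to fire in this cycle are $B^2$, $B^3$ and $E_\star$.

The firing of $E_s$ starts a *stage* of type $s$. In the $M$th cycle after it, $P^1_{s,j}$ and $P^2_{s,j}$ fire, where $j=M\bmod p$. The only comparator with positive input is $C_{s,j}$. There are two cases.

- If $C_{s,j}$ does not fire, then $P^3_{s,j}$ and $P^4_{s,j}$ fire, and the stage continues.
- If it fires, then $R_{s,j}$ fires, and the stage ends with *length* $M$. In the last slot of this cycle, $Z$ fires if $j\notin J$. Otherwise the entry with residue $j$ and parity opposite to $s$ fires.

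It suffices to prove by induction that stage $l=0,1,\dots$ has length $N_l$. Stage 0 has type $\star$. By the induction hypothesis, stage $l\ge1$ has type $(l\bmod2,\ N_{l-1}\bmod p)$.

Let stage $l$ have type $s$ and start at time $k_0$, which is a multiple of $2n$. Suppose it reaches its $M$th cycle, where $1\le M\le N_l$. Put $C=C_{s,M\bmod p}$ and $k=k_0+(2M-1)n$. We show that $U_C^k<0$ if $M<N_l$, and that $U_C^k>0$ if $M=N_l$.

**Step 4: Comparison with the reference trajectory.** Put $\varepsilon^j=t^{k_0+j}-\bar t^{\,j}$. We claim that

$$\|\varepsilon^j\|_\infty\le2\sigma^j\qquad\text{for all }j<(2M-1)n .$$

For $j\le0$ this holds because $\|\varepsilon^j\|_\infty\le2$.

For $0<j<(2M-1)n$, Steps 1–3 show that $t^{k_0+j}$ has exactly the support prescribed by $\mathcal D_s$. The rows of $\mathcal D_s$ receive no mode term in (6), so the actual values obey the same recursion as in (9). Also, the clock and bulk entries of both sequences vanish at $j=0$.

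Hence each non-zero $\varepsilon_i^j$ is a sum of fewer than $2n$ terms $-(\Phi*\varepsilon)_i^{j'}$ with $j-2n<j'\le j$. By induction on $j$, each term has size at most $2\phi\sigma^{j'}$. By (7), their sum has size at most $4n\phi\sigma^{j-2n}\le2\sigma^j$. This proves the claim.

The tuning (10) cancels the reference trajectory exactly, so

$$U_C^k=S_C^k+\mathbb 1_{s=\star}\,\rho_0^{2nN}+\frac1h(\Phi*\varepsilon)_C^{(2M-1)n}.$$

By the claim and (7), the last term is $O(n^3\sigma^{(2M-1)n})$. Since $2M+1\le3(2M-1)$, its ratio to $\rho_0^{(2M+1)n}$ is $O\big(n^3(\sigma/\rho_0^3)^n\big)=o(1)$, uniformly in $M$.

**Step 5: Comparison of the two decays.** In (12), only mode 0 and, when $s\ne\star$, mode $s$ reach $C$. Entries and comparators fire only at multiples of $n$, and at most one fires at a time. By (5), the latest firing in the support of a mode therefore determines that mode's term up to a factor $1+o(1)$.

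For mode 0, the latest firing is that of $E_s$ at time $k_0$. Its term is

$$-\big(\tfrac{\kappa_0}2+o(1)\big)\rho_0^{(2M+1)n}.\tag{13}$$

If $l=0$, the competing positive term is $\rho_0^{2nN}$. Its ratio to $\rho_0^{(2M+1)n}$ is $\rho^{\,n\alpha_0(2N_0-2M-1)}$.

Now let $l\ge1$. The support of $u_s$ contains the entry of stage $l-1$. By parity, it contains neither the comparators of that stage nor $E_s$. Its latest firing is therefore at time $k_0-2nN_{l-1}$, and its term is

$$\big(\tfrac{\kappa_s}2+o(1)\big)\rho_s^{(2M+1+2N_{l-1})n}.$$

The choice of $\alpha_s$ gives $\alpha_sN_{l-1}=(\alpha_0-\alpha_s)N_l$. Thus the ratio of this power to $\rho_0^{(2M+1)n}$ is

$$\rho^{\,n(\alpha_0-\alpha_s)(2N_l-2M-1)}.$$

In both cases, the ratio is at most $\rho^n$ when $M<N_l$ and at least $\rho^{-n}$ when $M=N_l$. For one large $n$, independent of $l$, $M$ and $N$, the negative term (13) therefore dominates when $M<N_l$, and the positive term dominates when $M=N_l$.

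So stage $l$ has length $N_l$. Consequently, $Z$ fires if and only if some $N_l$ has a residue outside $J$, that is, if and only if $N\in\mathcal H$. □

### E. Proof of Theorem 2

Recall that $a=1$, so $\lambda=\mu/2$. Since $G$ is positive definite, the least squares start is $x_N$. Positivity of the iterates is part of Lemma 4.

The objective (1) equals $m\lambda$ at $x_N$, and is larger at every other vector of full support. If $x_i=0$, the Cauchy–Schwarz inequality gives

$$\tfrac12\|A(x-x_N)\|^2\ge\frac{(x_N)_i^2}{2(G^{-1})_{ii}}>m\lambda .$$

The last step holds for hidden rows by the choice of $\chi$, and for visible rows because $(G^{-1})_{ii}=O_n(h)$. This proves part 1.

Next, $G^{1/2}\Phi=f\Theta^{1/2}(I+\zeta\Theta)^{-1}$ has norm $O_n(\sqrt h)$. Also $\|G^{1/2}\Pi_st^k\|=O(\sqrt h)$, because $t^k$ vanishes on the hidden rows. By (6),

$$\|A(x^k-x^0)\|=\|G^{1/2}(x^k-x^0)\|=O_n(\sqrt h).$$

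Lemma 1(b) now gives $\|D_1^k\|=O_n(\sqrt h)$ and

$$r_k=\|t^k-t^{k-1}\|+O_n(\sqrt h).$$

If $N\in\mathcal H$, all bulk entries of $t$ vanish at both $k_Z$ and $k_Z+1$. Every other entry changes by at most 1. For small $h$,

$$r_{k_Z+1}\le\sqrt{m_0}+O_n(\sqrt h)<\delta\sqrt m ,$$

which proves part 2.

If $N\notin\mathcal H$, every bulk entry changes by $1+O_n(h)$ in absolute value at every step. Since $m_b>(1-\delta^2)m>(1-\delta)^2m$, for small $h$ we have

$$r_k\ge\sqrt{m_b}-O_n(\sqrt h)>(1-\delta)\sqrt m\qquad(k\ge1).$$

Finally, the terms of $\mathcal L_k$ that involve $V_1$ or $D_1$ are $O_n(h)$. Row $i$ contributes

$$\tfrac\mu2\Big[\mathbb 1_{(V_2^k)_i\ne0}+(2t_i^k-t_i^{k-1})^2-(t_i^k)^2\Big]\in\Big[-\tfrac\mu2,\tfrac{5\mu}2\Big]$$

to the remaining terms. For a bulk row, this contribution is $\mu+O_n(h)$ at even $k\ge2$ and $\frac32\mu+O_n(h)$ at odd $k$. Since $\delta\le1/3$, we have $m_b>8m_0$. Hence, for every even $k\ge2$,

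$$\mathcal L_{k+1}-\mathcal L_k\ge\tfrac\mu2m_b-3\mu m_0-O_n(h)>0 .$$

This proves part 3.

For every tolerance in the stated range, CSUnL0 therefore stops on $Ax_N$ exactly when $N\in\mathcal H$. The map $N\mapsto Ax_N$ is computable, so Lemma 2 gives undecidability. □
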